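\documentclass[11pt, oneside]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathop{\mathbb{E}}}

\title{A Note on the Hardness of Optimizing the Ratio of Coverage Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, unless $\mathrm{FPT}=\mathrm{W}[1]$, the ratio of two explicitly given coverage functions cannot be minimized or maximized in polynomial time within a factor $m^{c}$, where $m$ is the input size and $c>0$ is an absolute constant. Thus the polynomial inapproximability of monotone submodular ratios persists outside the value oracle model. The same bound holds for Red-Blue Set Cover.
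\end{abstract}

Let $E$ be a ground set of $n$ elements. A \emph{coverage function} on $E$ is specified by nonempty finite sets $U_e$, $e\in E$, and has values $f(S)=|\bigcup_{e\in S}U_e|$. Such a function is monotone and submodular. If every $U_e$ is a singleton, it is the rank function of a partition matroid. We study the ratio problem of Bai, Iyer, Wei and Bilmes~\cite{bai} for this class: given coverage functions $f$ and $g$, optimize $h(S)=f(S)/g(S)$ over nonempty $S\subseteq E$. Both functions are given \emph{explicitly}, by listing their sets, and $m\geq n$ denotes the total length of the lists. Logarithms are in base two.

Ratio problems are well understood when the functions are accessed through value queries. For monotone submodular functions the best factor is $\sqrt n$ up to logarithms~\cite{bai,ghim,sf}, and for monotone supermodular functions Li~\cite{li} showed that no bounded factor is possible. These lower bounds hide a set inside the oracle, so they say nothing about an algorithm that can read the functions. In the supermodular case this is easy to repair. Let $f(S)$ be $\varepsilon$ plus the number of edges induced by $S$ in a graph, and let $g(S)=\max\{0,|S|-s+1\}$. The minimum ratio is at most $\varepsilon$ if there is an independent set of size $s$, and at least $1/n$ otherwise. Monotone submodular functions admit no such jump, because $f(S)$ is determined within a factor $n$ by the values of singletons. We show that a polynomial gap can nevertheless be created.

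\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial time algorithm minimizes $f/g$ (equivalently, maximizes $g/f$) within a factor $m^{c}$ for explicit coverage functions $f$ and $g$. This holds even if $g$ is the rank function of a partition matroid. Under the Exponential Time Hypothesis (ETH), the same is true for running time $m^{o(\log\log m)}$.
\end{theorem}

The assumption $\mathrm{FPT}\neq\mathrm{W}[1]$ says that a clique of size $t$ in an $N$-vertex graph cannot be detected in time $F(t)N^{O(1)}$ for any computable $F$~\cite{df}. It follows from ETH.

The closest earlier results concern Red-Blue Set Cover~\cite{cdkm}, which asks to minimize $f(S)$ subject to $g(S)=g(E)$. Greedy covering reduces it to the ratio problem with a logarithmic loss. It is NP-hard within $2^{\log^{1-o(1)}m}$~\cite{ds}, and the PCP of~\cite{dhk} raises this to $m^{1/(\log\log m)^{O(1)}}$. For the related problems Label Cover and Densest $k$-Subgraph, Gap-ETH gives hardness whose exponent tends to zero as the degree of the running time grows~\cite{dinur,manurangsi}. To our knowledge, a fixed positive exponent was known only under the sliding scale conjecture~\cite{bglr} or under average-case conjectures on planted dense subgraphs~\cite{cdm,cmv}. Dobzinski and Vondr\'ak~\cite{dv} converted constant-factor oracle bounds for submodular maximization into computational ones, using functions that are evaluated by a list decoder. The constant $c$ obtained here is very small. We do not determine the best exponent, and we do not prove NP-hardness.

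Theorem~\ref{thm:main} follows from a deterministic reduction from Clique in which neither the size nor the gap has an exponent depending on $t$.

\begin{theorem}\label{thm:red}
There are absolute constants $C,N_0$ and an algorithm with the following behavior. Its input is a simple graph $G$ with $N\geq N_0$ vertices and at least one edge, and an integer $t\geq2$ with $4^t\leq\log N$. In time $N^{C}$ it outputs a number $\beta>0$ and explicit coverage functions $f,g$, where $g$ is the rank function of a partition matroid, such that:
\begin{itemize}
\item[(a)] if $G$ has a clique of size $t$, then some $S$ satisfies $g(S)=g(E)$ and $f(S)\leq\beta$;
\item[(b)] otherwise, every $S$ satisfies $f(S)\geq N\beta\cdot g(S)/g(E)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=1/(2C)$. The instances of Theorem~\ref{thm:red} have $m\leq N^{C}$, so $m^{c}<N$, and an $m^c$-approximation distinguishes (a) from (b). Given any graph with an edge and any $t\geq2$, add isolated vertices until there are at least $\max\{N_0,2^{4^t}\}$ vertices. A polynomial time approximation algorithm then decides Clique in time $2^{O(4^t)}N^{O(1)}$, so $\mathrm{FPT}=\mathrm{W}[1]$.

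Under ETH, $3$-colorability of $M$-vertex graphs cannot be decided in time $2^{o(M)}$~\cite{ipz}. Split the vertices evenly into $t=\lfloor\frac13\log M\rfloor$ groups. Let $G$ have a vertex for each proper coloring of each group, and join compatible colorings of different groups. Cliques of size $t$ correspond to proper $3$-colorings, so we may assume that $G$ has an edge. Pad $G$ to $N=t\cdot3^{\lceil M/t\rceil}$ vertices. For large $M$ we have $4^t\leq M^{2/3}\leq\log N$, so Theorem~\ref{thm:red} applies. It gives $m=2^{O(M/\log M)}$, and hence $m^{o(\log\log m)}=2^{o(M)}$.
\end{proof}

The idea behind Theorem~\ref{thm:red} is as follows. An element of $E$ has only $O(\log N)$ bits, too few to name $t$ vertices. A permutation of $k=O(\log N)$ coordinates carries about $k\log k$ bits, which is enough. We encode the whole clique in one permutation matrix, and the intended solution $S$ consists of all pairs of points on the graph of this matrix. Three terms of $f$ force any good solution to resemble a set of this form for some invertible matrix. The remaining terms read two vertices at a time from the matrix and check that they are adjacent. The PCP theorem is not used.

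We need two results from additive combinatorics.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers theorem}~\cite[Theorem 2.29]{tv}. Let $A,A'$ be subsets of an abelian group, each of size at most $M$, and let $K\geq2$. Suppose that some set of at least $M^2/K$ pairs $(u,u')\in A\times A'$ produces at most $M$ distinct sums $u+u'$. Then there are $A_*\subseteq A$ and $A'_*\subseteq A'$, each of size at least $K^{-O(1)}M$, with $|A_*+A'_*|\leq K^{O(1)}M$. The implied constants are absolute.
\item \emph{Polynomial Freiman--Ruzsa theorem} (Gowers, Green, Manners and Tao~\cite{ggmt}). If $A\subseteq\F^{d}$ is nonempty and $|A+A|\leq K|A|$, then $A$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|A|$.
\end{itemize}

Let $\Omega=(\F^k)^4$, and write its elements as $(x,y,x',y')$. Define three linear maps on $\Omega$ by
\begin{align*}
p_1=(x,y),\qquad p_2=(x',y'),\qquad p_3=(x+x',\,y+y'),
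\end{align*}
and for $Z\subseteq\Omega$ put
\begin{align*}
\hat g(Z)=4^{-k}\,\big|\{(x,y'):(x,y,x',y')\in Z\}\big|\in[0,1].
\end{align*}
For a $k\times k$ matrix $W$ over $\F$, let $\Lambda_W=\{(x,Wx,x',Wx'):x,x'\in\F^k\}$. This is a subspace of size $4^k$. The first lemma adapts the usual analysis of linearity tests with small acceptance probability (see~\cite{sam,ggmt}). What matters for us is that a single matrix serves all maps $\varphi$, with a loss that does not depend on how many maps we use.

\begin{lemma}\label{lem:linear}
There is an absolute constant $C_0$ with the following property. Let $L\geq2$, and let $Z\subseteq\Omega$ be nonempty with $|p_\ell(Z)|\leq L2^k\hat g(Z)$ for $\ell=1,2,3$. Then there is an invertible matrix $W$ such that
\begin{align*}
|\varphi(Z)|\geq L^{-C_0}\,|\varphi(\Lambda_W)|\qquad\text{for every linear map $\varphi$ on $\Omega$.}
\end{align*}
\end{lemma}

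\begin{proof}
Write $a\lesssim b$, or $b\gtrsim a$, if $a\leq L^{O(1)}b$ with an absolute exponent. The sets $A=p_1(Z)$, $A'=p_2(Z)$ and $D=p_3(Z)$ lie in $\F^{2k}$ and have size at most $L2^k$. From
\begin{align*}
4^k\hat g(Z)\leq|A||A'|\leq L^24^k\hat g(Z)^2
\end{align*}
we get $\hat g(Z)\geq L^{-2}$. Choose $Z_0\subseteq Z$ with exactly one element for each value of $(x,y')$ that occurs in $Z$. Then $|Z_0|\gtrsim4^k$. We regard $Z_0$ as the edge set of a bipartite graph between $A$ and $A'$. The two endpoints of any edge have their sum in $D$.

Let $A_1\subseteq A$ consist of the vertices of degree at least $|Z_0|/(2|A|)\gtrsim2^k$. They meet at least half of the edges. Apply the Balog--Szemer\'edi--Gowers theorem to these edges, with $M=L2^k$ and $K=2L^4$. We obtain $A_*\subseteq A_1$ and $A'_*\subseteq A'$, both of size $\gtrsim2^k$, with $|A_*+A'_*|\lesssim2^k$. Ruzsa's triangle inequality gives
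\begin{align*}
|A_*+A_*|\leq|A_*+A'_*|^2/|A'_*|\lesssim|A_*|.
\end{align*}
By the polynomial Freiman--Ruzsa theorem, there are a subspace $H\subseteq\F^{2k}$ with $|H|\leq L2^k$ and a coset $P$ of $H$ with $|P\cap A_*|\gtrsim2^k$. Since $A_*\subseteq A_1$, the set $Z_1$ of edges whose first endpoint lies in $P$ has size $\gtrsim4^k$.

Call $u'\in A'$ \emph{heavy} if it meets at least $d=|Z_1|/(2|A'|)\gtrsim2^k$ edges of $Z_1$. The heavy vertices meet at least half of $Z_1$. If $u'$ is heavy, then the coset $P+u'$ contains at least $d$ elements of $D$. Hence the heavy vertices lie in at most $|D|/d\lesssim1$ cosets of $H$. For one of these cosets, say $P'$, the set $Z_2=Z_0\cap(P\times P')$ has size $\gtrsim4^k$.

Let $H_1$ and $H_2$ be the projections of $H$ to its first and last $k$ coordinates. The elements of $Z_2$ have distinct values of $(x,y')$, so $|H_1||H_2|\gtrsim4^k$, and therefore $|H_1|,|H_2|\gtrsim2^k$. It follows that the kernels of both projections on $H$ have size $\lesssim1$. Let $H_0$ be a complement in $H$ of the sum of these two kernels. Then $|H|/|H_0|\lesssim1$, and both projections are injective on $H_0$. Thus $H_0$ is the graph of a linear bijection between two subspaces of $\F^k$. Extend this bijection to an invertible matrix $W$, so that $H_0\times H_0\subseteq\Lambda_W$.

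The set $P\times P'$ is covered by $\lesssim1$ cosets of $\Lambda_W$, so one such coset contains $\gtrsim4^k$ elements of $Z$. On this coset, every nonempty fiber of a linear map $\varphi$ has size $4^k/|\varphi(\Lambda_W)|$. Hence $|\varphi(Z)|\gtrsim|\varphi(\Lambda_W)|$.
\end{proof}

The second lemma will let us check that a set is close to a member of an arbitrary small family. Observe that the expectation in it is at most $1$ when $B\in\mathcal Y$.

\begin{lemma}\label{lem:separate}
Let $k\geq2^{30}$, and let $\mathcal Y$ be a nonempty family of at most $2^{k/2^{30}}$ subsets of a $2k$-element set, each of size $k$. Let $B$ be a subset of size $k$ with $|B\setminus Y|\geq k/16$ for all $Y\in\mathcal Y$. Then, for a uniformly random subset $R$,
\begin{align*}
\Ex_R\Big[2^{\,|R\cup B|-\max_{Y\in\mathcal Y}|R\cup Y|}\Big]\geq\tfrac14\cdot2^{k/2^{15}}.
\end{align*}
\end{lemma}

\begin{proof}
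Let $\bar R$ be the complement of $R$, and put
\begin{align*}
\Delta_Y=|R\cup B|-|R\cup Y|=|\bar R\cap(B\setminus Y)|-|\bar R\cap(Y\setminus B)|.
\end{align*}
Let $\mu$ be the uniform distribution and let $\theta=2^{-9}$. Let $\nu$ be the product distribution in which an element lies in $\bar R$ with probability $\frac12+\theta$ if it belongs to $B$, and with probability $\frac12$ otherwise. Since $|B\setminus Y|=|Y\setminus B|$, the mean of $\Delta_Y$ under $\nu$ is $\theta|B\setminus Y|\geq k/2^{13}$. The variable $\Delta_Y$ is a sum of at most $2k$ independent terms, each ranging over an interval of length one. Hoeffding's inequality gives
\begin{align*}
\nu\big(\Delta_Y<k/2^{14}\big)\leq\exp\big(-k/2^{28}\big).
\end{align*}
Let $\mathcal E$ be the event that $\Delta_Y\geq k/2^{14}$ for all $Y\in\mathcal Y$. By a union bound, $\nu(\mathcal E)\geq\frac12$. By the Cauchy--Schwarz inequality,
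\begin{align*}
\tfrac14\leq\nu(\mathcal E)^2\leq\mu(\mathcal E)\Ex_{R\sim\mu}\Big[\Big(\frac{\nu(R)}{\mu(R)}\Big)^2\Big]=\mu(\mathcal E)(1+4\theta^2)^k\leq\mu(\mathcal E)\,2^{k/2^{15}}.
\end{align*}
The expectation in the lemma is at least $\mu(\mathcal E)\,2^{k/2^{14}}\geq\frac14\cdot2^{k/2^{15}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Fix an even integer $\kappa\geq\max\{2^{31},\,2^{15}(2C_0+3)\}$, and let $k=\kappa\lceil\log N\rceil$. Assign to each vertex $a$ of $G$ a set $X_a\subseteq[k]$ such that
\begin{align}\label{eq:code}
|X_a|=k/2,\qquad|X_a\mathbin{\triangle}X_b|\geq k/4\quad\text{for }a\neq b.
\end{align}
These sets can be chosen greedily in time $2^{O(k)}$: there are at least $2^k/(k+1)$ candidates, and each choice excludes at most $2^{0.82k}$ of them. For $I,I'\subseteq[k]$, define
\begin{align*}
r(I,I')=\max\big\{|I\cup X_a|+|I'\cup X_b|:\ a\text{ and }b\text{ are adjacent in }G\big\}\leq2k.
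\end{align*}

A \emph{template} is a tuple $J=(J_1,\ldots,J_t)$ of subsets of $[k]$, each of size $k/2$. Two templates are equivalent if a permutation of $[k]$ maps one to the other. An equivalence class is determined by the sizes of the $2^t$ regions of the Venn diagram. By enumerating these sizes, we construct a set $\mathcal J$ containing one template from each class. For $N\geq N_0$,
\begin{align*}
|\mathcal J|\leq(k+1)^{2^t}\leq(k+1)^{\sqrt{\log N}}\leq N.
\end{align*}

For $J\in\mathcal J$, $1\leq i<j\leq t$ and $I,I'\subseteq[k]$, consider the linear map
\begin{align*}
q^{J,i,j}_{I,I'}(x,y,x',y')=\big(x|_I,\ y|_{J_i},\ x'|_{I'},\ y'|_{J_j}\big),
\end{align*}
where a vertical bar denotes restriction to a set of coordinates. For $Z\subseteq\Omega$, let
\begin{align}\label{eq:f}
\hat f_J(Z)=2^{-k}\sum_{\ell=1}^{3}|p_\ell(Z)|+\sum_{i<j}\ \Ex_{I,I'}\Big[2^{-r(I,I')}\,\big|q^{J,i,j}_{I,I'}(Z)\big|\Big],
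\end{align}
where $I$ and $I'$ are independent uniformly random subsets of $[k]$. The ground set is $E=\mathcal J\times\Omega$. For $S\subseteq E$, write $S_J=\{\omega:(J,\omega)\in S\}$. The instance is
\begin{align*}
f(S)=16^k\sum_{J\in\mathcal J}\hat f_J(S_J),\qquad g(S)=4^k\,\hat g\Big(\bigcup_{J\in\mathcal J}S_J\Big),\qquad\beta=t^2\,16^k.
\end{align*}

The function $g$ counts the distinct values of $(x,y')$ in $S$. It is therefore the rank function of a partition matroid, and $g(E)=4^k$. The function $f$ is a sum of at most $N(3+t^24^k)$ terms $w\,|\varphi(S_J)|$, where $\varphi$ is one of our linear maps and $w$ is a positive integer of size at most $16^k$. Each term is realized by creating $w$ items for every value of $\varphi$, and letting $(J,\omega)$ cover the items of $\varphi(\omega)$. Hence $f$ is a coverage function. The whole instance is written down in time $N^{O(1)}2^{O(k)}\leq N^{C}$ for an absolute constant $C$.

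\medskip
For (a), let $a_1,\ldots,a_t$ be a clique. There are $J\in\mathcal J$ and a permutation $\pi$ of $[k]$ with $\pi(X_{a_i})=J_i$ for all $i$. Let $W$ be the permutation matrix defined by $(Wx)_{\pi(v)}=x_v$, and take $S=\{J\}\times\Lambda_W$. The pair $(x,Wx')$ takes all $4^k$ values, so $g(S)=g(E)$. Each of $p_1,p_2,p_3$ takes $2^k$ values on $\Lambda_W$. Moreover, $(Wx)|_{J_i}$ is a rearrangement of $x|_{X_{a_i}}$, and so
\begin{align*}
\big|q^{J,i,j}_{I,I'}(\Lambda_W)\big|=2^{\,|I\cup X_{a_i}|+|I'\cup X_{a_j}|}\leq2^{r(I,I')}.
\end{align*}
Thus $\hat f_J(\Lambda_W)\leq3+\binom t2\leq t^2$, which gives $f(S)\leq\beta$.

\medskip
For (b), suppose that $G$ has no clique of size $t$, and let $L=N^2$. We claim that
\begin{align}\label{eq:claim}
\hat f_J(Z)\geq L\,\hat g(Z)\qquad\text{for all }J\in\mathcal J\text{ and }Z\subseteq\Omega.
\end{align}
Since $\hat g$ is subadditive and $t^2\leq N$, the claim implies
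\begin{align*}
f(S)\geq16^kN^2\sum_{J\in\mathcal J}\hat g(S_J)\geq N\beta\cdot g(S)/g(E),
\end{align*}
as required.

Suppose that \eqref{eq:claim} fails for some $J$ and $Z$. Then $Z$ is nonempty, and the first three terms of \eqref{eq:f} show that Lemma~\ref{lem:linear} applies. Let $W$ be the invertible matrix that it provides. Each remaining term of \eqref{eq:f} is at most $L$, so for all $i<j$,
\begin{align}\label{eq:small}
\Ex_{I,I'}\Big[2^{-r(I,I')}\,\big|q^{J,i,j}_{I,I'}(\Lambda_W)\big|\Big]\leq L^{C_0+1}=N^{2C_0+2}<\tfrac14\cdot2^{k/2^{15}}.
\end{align}

Write $W[T,T']$ for the submatrix with rows $T$ and columns $T'$. The rows of $W$ are linearly independent. Hence for each $i$ we can fix a set $B_i\subseteq[k]$ of size $k/2$ such that $W[J_i,B_i]$ is invertible. For every $I$, the linear map $x\mapsto(x|_I,(Wx)|_{J_i})$ has rank
\begin{align*}
|I|+\operatorname{rank}W[J_i,[k]\setminus I]\ \geq\ |I|+|B_i\setminus I|\ =\ |I\cup B_i|.
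\end{align*}
The vectors $x$ and $x'$ range independently in $\Lambda_W$. Therefore \eqref{eq:small} gives
\begin{align}\label{eq:bases}
\Ex_{I,I'}\Big[2^{\,|I\cup B_i|+|I'\cup B_j|-r(I,I')}\Big]<\tfrac14\cdot2^{k/2^{15}}.
\end{align}

We now use Lemma~\ref{lem:separate} on the disjoint union of two copies of $[k]$, with $B=B_i\sqcup B_j$ and $R=I\sqcup I'$. Let $\mathcal Y$ consist of the sets $X_a\sqcup X_b$ for all ordered pairs $(a,b)$ of adjacent vertices. Then $|\mathcal Y|\leq N^2\leq2^{k/2^{30}}$. By \eqref{eq:bases} the conclusion of the lemma fails, so some adjacent pair $(a,b)$ satisfies $|B_i\setminus X_a|+|B_j\setminus X_b|<k/16$. All four sets have size $k/2$, and consequently
\begin{align*}
|B_i\mathbin{\triangle}X_a|<k/8,\qquad|B_j\mathbin{\triangle}X_b|<k/8.
\end{align*}
By \eqref{eq:code}, at most one vertex $a$ satisfies $|B_i\mathbin{\triangle}X_a|<k/8$. Thus each index $i$ determines a single vertex $a_i$, whichever pair it is used in, and $a_i$ is adjacent to $a_j$ for all $i<j$. These vertices form a clique of size $t$. This contradiction proves \eqref{eq:claim}.
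\end{proof}

The same instances give polynomial hardness for several neighboring problems. For those in (ii), polynomial lower bounds with general monotone submodular costs were known in the oracle model~\cite{gktw}. Part (iii) is an explicit counterpart of the oracle bound in~\cite{bai}, whose hard functions are also matroid rank functions.

\begin{corollary}
There is an absolute constant $c'>0$ such that, unless $\mathrm{FPT}=\mathrm{W}[1]$, none of the following problems has a polynomial time $m^{c'}$-approximation, where $m$ is the size of its input:
\begin{itemize}
\item[(i)] Red-Blue Set Cover;
\item[(ii)] shortest path and minimum spanning tree in a multigraph, when the cost of an edge set is an explicit coverage function;
\item[(iii)] minimizing the ratio of the rank function of a transversal matroid, given by a bipartite graph, to that of a partition matroid;
\item[(iv)] minimizing the ratio of the cut functions of two hypergraphs on the same vertices.
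\end{itemize}
\end{corollary}

\begin{proof}
Let $f,g$ be the functions from Theorem~\ref{thm:red}. Each construction below preserves the gap $N$ and has size $N^{O(1)}$. Part (i) is immediate from (a) and (b).

For (ii), take a path with one edge for each class of the partition matroid $g$, and replace that edge by parallel edges indexed by the elements of the class. The paths between the two ends, and also the spanning trees, are exactly the minimal sets $S$ with $g(S)=g(E)$. Since $f$ is monotone, the optimum is the same as in (i).

For (iii), let $d=f(E)$ and $\lambda=\min f/g\leq d$, and use the ground set $E\times[d]$. Let $g'$ count the distinct pairs consisting of the class of $e$ and the index $s$, over the chosen elements $(e,s)$. Let $f'$ be the rank function of the transversal matroid in which $(e,s)$ is adjacent to the items that $e$ covers in $f$. By K\H{o}nig's theorem, every $S'$ has a subset $Z$ with $f'(S')=|S'\setminus Z|+f(T)$, where $T$ is the projection of $Z$ to $E$. Also $g'(S')\leq|S'\setminus Z|+d\,g(T)$. Hence $f'(S')\geq(\lambda/d)\,g'(S')$, and equality holds for $S'=T\times[d]$ when $T$ minimizes $f/g$. So $\min f'/g'=\lambda/d$.

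For (iv), add one root vertex to $E$. For each item of $f$, the first hypergraph has a hyperedge consisting of the root and the elements that cover the item. The second hypergraph is built from $g$ in the same way. If $S$ is the side of a cut that omits the root, then the two cut values are $f(S)$ and $g(S)$.
\end{proof}

\end{document}
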